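# Which Root Is the Production Function? Sharp Identification from Proxy-Variable Moments under Adjustment Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment equations used to estimate a Cobb–Douglas production function can have several roots. Yang and Kimoto (2026) find four with three inputs and propose estimating from the underlying conditional moment restriction. We ask what the other roots are and whether they can be told apart from the truth. Suppose plants choose $d$ inputs subject to adjustment costs, with log-linear Euler equations and unpredictable cost shocks. Then there are generically $d+1$ roots, and all of them solve the conditional restriction. The kernel estimator selects each with positive limiting probability. Nevertheless, for every $d$, optimizing behavior leaves at most two candidates, apart from one knife-edge case. We characterize the identified set completely. With separable adjustment costs it consists of the roots with positive elasticities. Barring ties, it is a single point exactly when every elasticity changes sign across the roots, and that point is the least persistent root. With interrelated costs, an orthogonality condition on the roots generically singles out the truth. The sign pattern persists in smooth nonlinear models with small shocks. The Chilean roots show the main features of the point-identified case.

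**Keywords:** Conditional Moment Restrictions, Production Function Estimation, Global Identification, Adjustment Costs, Eigenvalue Interlacing

**JEL classification:** C13, C14, C23, D22, D24

## 1 Introduction

Proxy-variable estimators of a Cobb–Douglas production function with AR(1) productivity rest on the conditional moment restriction (CMR)

$$\mathbb E\big[\eta_t-\beta^\top X_t-\alpha-\gamma(\eta_{t-1}-\beta^\top X_{t-1})\,\big|\,X_{t-1},\eta_{t-1}\big]=0. \tag{1.1}$$

Here $X_t$ holds $d$ log inputs, and $\eta_t$ is log output net of transitory noise, generated by a first-stage regression (Olley and Pakes, 1996; Ackerberg, Caves and Frazer, 2015). Using a constant and the conditioning variables as instruments gives $d+2$ equations in $d+2$ unknowns.

Yang and Kimoto (2026), hereafter YK, report that these equations have four roots in Chilean data. Finitely many instruments can lose identification (Domínguez and Lobato, 2004), so YK extend the kernel estimator of Escanciano and Terschuur (2026) to use all of (1.1). Their theory assumes that the CMR has a single solution. Two questions remain. (1) What are the other roots? (2) Do the roots reveal which of them is the production function?

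We answer both for plants that face adjustment costs. The model restricts the Euler equations to be log-linear and cost shocks to be unpredictable. Adjustment costs, market power, within-period timing and the correlation between shocks are unknown.

The other roots turn out to be the modes of input adjustment. Each is a combination of output and inputs that follows an AR(1) relative to the plant's full information, just as productivity does. No function of past information can eliminate one (Theorem 1).

The roots are nonetheless tightly organized. Under separable adjustment costs, the signs of their elasticities form a staircase, and only one or two roots are positive (Theorem 2). For general adjustment costs we find the sharp identified set. Apart from a knife-edge case it has one or two points, whatever the number of inputs, and we give necessary and sufficient conditions for each outcome (Theorem 3). When there are two points, they generate identical panels of inputs and output.

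The closest work is Ackerberg, Frazer, Kim, Luo and Su (2023), which builds on Ackerberg, Caves and Frazer (2015, footnote 16) and Kim, Luo and Su (2019). They obtain spurious solutions from flexible inputs with AR(1) price shocks, one per input, and propose a restriction on the direction of endogeneity. They do not expect dynamic inputs to create such solutions (their Section 3.3). We show that each optimally adjusted dynamic input generically creates one, and we determine which solutions survive the full model. Our results also qualify the argument of Bond and Söderbom (2005) that adjustment costs on all inputs identify the technology.

Several ingredients are classical. The confounding of slow adjustment with serial correlation in a single equation appears in Sargent (1978) and Blinder (1986), and Sentana (2024) studies finite identified sets in general. The symmetry and factorization of interrelated factor demands go back at least to Mortensen (1973) and Hansen and Sargent (1981). The interlacing argument uses the secular equation of Golub (1973).

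Section 2 recalls the Chilean roots, and Section 3 states the model. Section 4 contains the identification results. Section 5 treats nonlinear models and estimation, Section 6 gives two illustrations, and Section 7 concludes. All proofs are in the appendix.

## 2 Motivating Example

Table 1 lists the four roots in YK's Table 1, sorted by persistence.

**Table 1: The Chilean roots**

| YK's label | $\gamma$ | Capital | Skilled labor | Unskilled labor |
|---|---|---|---|---|
| Solution 4 | 0.981 | −0.175 | 0.00005 | 0.056 |
| Solution 3 | 0.823 | 0.758 | −0.094 | 0.284 |
| Solution 2 | 0.795 | 0.816 | 1.766 | −2.739 |
| Solution 1 | 0.744 | 0.310 | 0.637 | 0.601 |

YK observe that $\gamma$ solves a quartic. That fact does not explain why all four zeros are real and lie in $(0,1)$. Nor does it explain three further features of the table:

- Every elasticity takes both signs.
- Exactly one root has all elasticities positive.
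- That root is the least persistent.

Theorem 1 accounts for the real zeros. Theorem 2 shows that, under separable adjustment costs, the first two features are equivalent and imply the third.

## 3 Econometric framework

### Basic Notation

We suppress the plant index and write $\Delta X_t=X_t-X_{t-1}$ and $c(\beta)=(-\beta^\top,1)^\top$. A vector is positive if all its entries are strictly positive. For $\delta\in[0,1)$, let

$$h(\lambda)=\lambda^{-1}+\delta\lambda-(1+\delta).$$

This is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. For an invertible matrix $A$, let $h(A)=A^{-1}+\delta A-(1+\delta)I$.

### 3.1 Data, roots, and input choice

The researcher observes log output $Y_t=\eta_t+\varepsilon_t$, inputs $X_t\in\mathbb R^d$ and a proxy $M_t$. Productivity is $\omega_t=\eta_t-\beta_0^\top X_t$. As in YK, the first stage identifies $\eta_t=\eta_0(X_t,M_t)=\mathbb E[Y_t\mid X_t,M_t]$, and hence the law of the process $Z_t=(X_t^\top,\eta_t)^\top$. For $\theta=(\beta,\alpha,\gamma)\in\mathbb R^{d+2}$, let

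$$\rho_t(\theta)=c(\beta)^\top Z_t-\alpha-\gamma\,c(\beta)^\top Z_{t-1}.$$

We call $\theta$ a *root* if $\mathbb E[\rho_t(\theta)]=0$ and $\mathbb E[Z_{t-1}\rho_t(\theta)]=0$. These are the population versions of YK's equations. A root is *positive* if $\beta$ is positive.

Let $\mathcal I_t$ be the plant's information at date $t$. Inputs satisfy the Euler equation

$$\mathbb E\big[C(\Delta X_t-\delta\Delta X_{t+1})+DX_t-\beta_0\eta_t\,\big|\,\mathcal I_{t-1}\big]=\kappa. \tag{3.1}$$

The matrix $C$ measures adjustment costs, the diagonal matrix $D$ measures the curvature of input expenditure, and $\kappa$ is a constant vector. Costs are *separable* if $C$ is diagonal. In both examples below, cost shocks satisfy $\mathbb E[e_t\mid\mathcal I_{t-1}]=0$.

**Example 1 (Quadratic payoff).** A plant with discount factor $\delta$ has period payoff

$$\tfrac12\eta_t^2-\tfrac12X_t^\top DX_t+(\kappa-e_t)^\top X_t-\tfrac12\Delta X_t^\top C\Delta X_t.$$

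Up to scale and exogenous terms, this is the second-order expansion of profit in logs. The first-order conditions imply (3.1). They do so even if some inputs are chosen at $t-1$ or between the two dates.

**Example 2 (An exactly log-linear economy).** Revenue is $\exp(\eta_t)$, with $\sum_j\beta_{0j}<1$. Expenditure on input $j$ is $\exp(p_j+e_{jt}+X_{jt}+a_j\Delta X_{jt})$, with $a_j>0$, so rapid expansion raises unit cost. The owner maximizes expected discounted log profit. If $s_{jt}$ is the revenue share spent on input $j$, then

$$a_j\Delta X_{jt}+X_{jt}-\eta_t=\log s_{jt}-p_j-e_{jt}. \tag{3.2}$$

This stable linear system makes $\eta_t$ an exogenous term plus a positive combination of current and past log shares. Up to exogenous terms, the objective is a discounted sum of $\sum_j\chi_j\log s_{jt}+\log(1-\sum_js_{jt})$ for constants $\chi_j>0$. Optimal shares are therefore constant, as in Long and Plosser (1983).

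Multiplying (3.2) by $\beta_{0j}$ gives (3.1) with $\delta=0$, $D=\operatorname{diag}(\beta_{0j})$ and $C=\operatorname{diag}(a_j\beta_{0j})$. This holds for shocks of any size and for any discount factor of the owner.

### 3.2 Assumptions

**Assumption 1 (Observed process).** The process $\{Z_t\}$ is covariance stationary and adapted to the filtration $\{\mathcal I_t\}$, and $\operatorname{Var}(Z_t)$ is nonsingular.

Put $\mu=\mathbb E[Z_t]$ and $A=\operatorname{Cov}(Z_t,Z_{t-1})\operatorname{Var}(Z_{t-1})^{-1}$. Directly from the definition, $\theta$ is a root if and only if

$$c(\beta)^\top A=\gamma\,c(\beta)^\top,\qquad \alpha=(1-\gamma)c(\beta)^\top\mu. \tag{3.3}$$

Thus the roots are the real left eigenvectors of a first-order vector autoregression, normalized so that their last entry is one.

**Assumption 2 (Technology and input choice).**

(a) $\beta_0$ is positive and $\gamma_0\in(0,1)$. The matrix $D$ is diagonal, and $C$ and $H=D-\beta_0\beta_0^\top$ are symmetric positive definite.

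(b) $\mathbb E[\rho_t(\theta_0)\mid\mathcal I_{t-1}]=0$.

(c) Equation (3.1) holds.

Part (b) is the usual restriction on productivity. Part (a) makes the plant's problem concave. With $\nu=D^{-1}\beta_0$, positive definiteness of $H$ is equivalent to $D_{jj}>0$ for all $j$ and $\nu^\top\beta_0<1$.

Under isoelastic demand and input supply, $\nu_j\beta_{0j}$ is the steady-state revenue share of input $j$, and $1-\nu^\top\beta_0$ is the profit share. Price taking gives $\nu=(1,\dots,1)^\top$.

## 4 The roots and the identified set

### 4.1 Every root solves the conditional restriction

Choose $v_1,\dots,v_d$ and $g_1,\dots,g_d>0$ with $Hv_k=g_kCv_k$ and $v_k^\top Cv_l=\mathbf 1\{k=l\}$. Define

$$\lambda_k=h^{-1}(g_k),\qquad g_0=h(\gamma_0),\qquad R=C^{-1}D,\qquad q=C^{-1}\beta_0=R\nu.$$

We call the model *regular* if $\gamma_0,\lambda_1,\dots,\lambda_d$ are distinct and $v_k^\top\beta_0\ne0$ for all $k$.

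**Lemma 1.** *Under Assumptions 1 and 2, $\mathbb E[Z_t\mid\mathcal I_{t-1}]=\mu+A(Z_{t-1}-\mu)$. The eigenvalues of $A$ are $\gamma_0,\lambda_1,\dots,\lambda_d$, and*

$$h(A)=\begin{pmatrix}R&-q\\ \beta_0^\top(R-g_0I)&g_0-\beta_0^\top q\end{pmatrix}. \tag{4.1}$$

**Proof of Lemma 1:** See Appendix A.1.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold.*

*(i) Every root satisfies $\mathbb E[\rho_t(\theta)\mid\mathcal I_{t-1}]=0$. In particular, the solutions of (1.1) are exactly the roots.*

*(ii) Every root has $\gamma\in(0,1)$ and*

$$h(\gamma)(1-\nu^\top\beta)=h(\gamma_0)(1-\nu^\top\beta_0). \tag{4.2}$$

*(iii) The model is regular for almost all $(C,D,\beta_0,\gamma_0)$. A regular model has exactly $d+1$ roots. One is $\theta^0=\theta_0$, and the others, $\theta^1,\dots,\theta^d$, have*

$$\gamma^k=\lambda_k,\qquad \beta^k=\beta_0+\frac{g_k-g_0}{v_k^\top\beta_0}\,Cv_k .$$

**Proof of Theorem 1:** See Appendix A.2.

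The multiplicity therefore belongs to the CMR itself. YK's uniqueness assumption fails in this model whenever the parameter space contains two roots.

Equation (4.2) says that more persistent roots imply larger profit shares. Under price taking, every root has decreasing returns to scale, so that restriction excludes none of them.

**Remark 1 (Other moments).** Current capital does not help as an instrument if it is $\mathcal I_{t-1}$-measurable. If $\alpha_0$ and $\kappa$ vary across plants, Theorem 1 applies conditionally on them, and $(\beta^k,\gamma^k)$ does not depend on their values. The differenced moments used in dynamic panels then vanish at all $d+1$ points.

### 4.2 A sign rule for separable costs

When $C$ is diagonal, let $r_j=D_{jj}/C_{jj}$ and $\ell_j=h^{-1}(r_j)$. We call $\ell_j$ the *own persistence* of input $j$. It is the autoregressive coefficient that (3.1) would give this input if $\eta_t$ were held fixed.

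**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $C$ is diagonal, and $\ell_1>\dots>\ell_d$. After ordering the $\lambda_k$,*

$$1>\lambda_1>\ell_1>\lambda_2>\ell_2>\dots>\lambda_d>\ell_d .$$

*Suppose also that $\gamma_0$ differs from these $2d$ numbers. Then the model is regular, and*

$$\beta^k_j=\beta_{0j}\,\frac{h(\gamma_0)-h(\ell_j)}{h(\lambda_k)-h(\ell_j)}. \tag{4.3}$$

*Hence $\beta_j^k<0$ if and only if $\ell_j$ lies between $\gamma_0$ and $\lambda_k$. There are two cases.*

*(i) If $\gamma_0<\ell_d$, every elasticity takes both signs across the roots. The truth is the only positive root and is the least persistent root.*

*(ii) If $\gamma_0>\ell_d$, the elasticity of input $d$ is positive at every root. Exactly two roots are positive, and they are adjacent in the order of persistence.*

**Proof of Theorem 2:** See Appendix A.3.

Sign changes in every elasticity look like the worst kind of ambiguity. In this model they occur precisely when positivity identifies the technology. Applying the rule requires no knowledge of $C$, $D$ or $\delta$.

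### 4.3 The sharp identified set

We now allow any $C$ and treat $\delta$ as known. The identified set $\Theta_I$ consists of all $\theta$ for which the process $\{Z_t\}$ satisfies Assumptions 1 and 2, with $\theta$ in place of $\theta_0$, for some $(C,D,\kappa)$ and some filtration.

Link inputs $i$ and $j$ if $C_{ij}\neq0$, and call the connected components *blocks*. A subscript $B$ denotes restriction to a block. Call $B$ *balanced* if

$$C_B^{-1}\beta_{0,B}=r_B\,\nu_B$$

for a scalar $r_B$, which is then positive. The inputs of a balanced block respond to a permanent change in output in fixed proportions, like one composite input. A single input $j$ is always balanced, with $r_B=r_j$.

Let $w_B=\beta_{0,B}^\top C_B^{-1}\beta_{0,B}>0$. If all blocks are balanced, define

$$\varphi(g)=\sum_B\frac{w_B}{r_B-g}. \tag{4.4}$$

**Theorem 3.** *Under Assumptions 1 and 2, $\Theta_I$ is the set of positive roots for which $\beta_j/\beta_{0j}$ is constant on each block. Moreover:*

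*(i) If at least two blocks are balanced with $r_B=g_0$, then $\Theta_I$ is a continuum.*

*(ii) If all blocks are balanced, $g_0<\max_Br_B$, $g_0\ne r_B$ for all $B$, and $\varphi(g_0)\neq1$, then $\Theta_I$ has exactly two points.*

*(iii) In every other case, $\Theta_I=\{\theta_0\}$.*

**Corollary 1.** *If $C$ is diagonal, the identified set is the set of positive roots, whether or not $\delta$ is known.*

**Proofs of Theorem 3 and Corollary 1:** See Appendix A.4.

Theorem 3 does not assume regularity. Case (i) requires two blocks to match the persistence of productivity exactly. Case (ii) is typical under separable costs: barring ties, it holds as soon as one input's own persistence is below $\gamma_0$.

We call the second point in case (ii) the *twin*. It is a complete economy with concave payoffs, in which the observed inputs satisfy the Euler equations. It also has the same $\nu$, so knowing that plants are price takers does not exclude it.

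When some block is unbalanced, the truth is point identified. The next result locates it from the roots alone. In a regular model the vectors $c(\beta^k)$ form a basis. By (4.2), $(\nu^\top,1)^\top$ is proportional to the solution $x$ of $c(\beta^k)^\top x=1/h(\gamma^k)$, $k=0,\dots,d$. The roots therefore determine $\nu$ and the share vectors

$$s^k=(s^k_0,\dots,s^k_d)=\big(1-\nu^\top\beta^k,\ \nu_1\beta^k_1,\dots,\nu_d\beta^k_d\big),$$

each of which sums to one.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold and the model is regular. A positive root $\theta^m$ belongs to $\Theta_I$ if and only if*

$$\sum_{j=0}^d\frac{(s^k_j-s^m_j)(s^l_j-s^m_j)}{s^m_j}=0\qquad\text{for all distinct }k,l\neq m. \tag{4.5}$$

**Proof of Proposition 1:** See Appendix A.5.

Geometrically, the share vectors are the vertices of a simplex. At the true vertex, all edges meet at right angles in the Fisher metric of that vertex.

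**Remark 2 (What excludes the twin).** Observed revenue shares together with known $\nu$ exclude it. So does the assumption that productivity innovations are uncorrelated with cost shocks. To see this, suppose the innovations in $Z_t$ are an invertible linear function of these $d+1$ shocks, whose covariance is nonsingular. The combinations uncorrelated with $e_t$ form a line, and distinct roots have linearly independent residuals. The CMR (1.1) uses neither kind of information.

**Remark 3 (Persistent input prices).** Replace $\kappa$ by a covariance stationary, $\mathcal I_{t-1}$-measurable process. Step 1 of the proof of Lemma 1 then gives

$$\mathbb E[Z_t\mid\mathcal I_{t-1}]=\mu+A^\circ(Z_{t-1}-\mu)+n_{t-1},$$

where $A^\circ$ is the matrix for constant $\kappa$ and $n_{t-1}$ is linear in forecasts of $\kappa$. Suppose the residual from projecting $Z_{t-1}$ on $(1,n_{t-1})$ has nonsingular variance. Then $\mathbb E[\rho_t(\theta)\mid\mathcal I_{t-1}]=0$ forces $c(\beta)^\top A^\circ=\gamma c(\beta)^\top$. Persistent prices can thus remove solutions of the full-information CMR, but cannot add any. The roots of the $d+2$ unconditional equations will generally move.

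## 5 Nonlinear models and estimation

### 5.1 Smooth models with small shocks

**Assumption 3 (Smooth plant problem).**

(a) The discount factor is $\delta$, and the period payoff is $\mathcal R(\eta_t)-\sum_j\mathcal W_j(X_{jt},e_{jt})-\mathcal C(X_t,X_{t-1})$. All functions are three times continuously differentiable, $\mathcal C\ge0$, and $\mathcal C(x,x)=0$.

(b) There is a steady state $\bar x$, with $\bar\eta=\beta_0^\top\bar x+\alpha_0/(1-\gamma_0)$, at which $\mathcal R'(\bar\eta)\beta_{0j}=\partial_1\mathcal W_j(\bar x_j,0)$ and $\partial_{12}\mathcal W_j(\bar x_j,0)\neq0$. Also $\mathcal R''(\bar\eta)>0$, and payoffs are scaled so that it equals one.

(c) Assumption 2(a) holds with $D_{jj}=\partial_{11}\mathcal W_j(\bar x_j,0)$ and $C=\nabla_{11}\mathcal C(\bar x,\bar x)$, and these parameters are regular.

(d) $\omega_t=\alpha_0+\gamma_0\omega_{t-1}+\xi_t$ and $(\xi_t,e_t)=\sigma u_t$. The $u_t$ are i.i.d. and bounded, with mean zero and nonsingular covariance, and they generate $\{\mathcal I_t\}$.

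The exact Euler equation is

$$\nabla_1\mathcal C(X_t,X_{t-1})+\delta\,\mathbb E[\nabla_2\mathcal C(X_{t+1},X_t)\mid\mathcal I_t]+\big(\partial_1\mathcal W_j(X_{jt},e_{jt})\big)_{j\le d}=\mathcal R'(\eta_t)\beta_0. \tag{5.1}$$

A solution is stationary if $X_t$ is a fixed measurable function of $(u_t,u_{t-1},\dots)$.

**Theorem 4.** *Under Assumption 3, there is an $\epsilon>0$ such that, for all small $\sigma>0$, (5.1) has exactly one stationary solution within $\epsilon$ of $\bar x$. For this solution:*

*(i) There are exactly $d+1$ roots, and their $(\beta,\gamma)$ are within $O(\sigma)$ of those in Theorem 1(iii). If the parameters satisfy the conditions of Theorem 2, its conclusions (i) and (ii) hold exactly.*

*(ii) At each root, $\operatorname{Var}(\mathbb E[\rho_t\mid\mathcal I_{t-1}])/\operatorname{Var}(\rho_t)=O(\sigma^2)$.*

**Proof of Theorem 4:** See Appendix A.6.

Curvature may make the solution of the CMR unique. However, the best predictor of a false root's residual has an $R^2$ that vanishes with the shock variance, while the sign pattern stays intact.

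### 5.2 The kernel estimator

Suppose $N$ i.i.d. plants are observed at $t=0,1$. For a Gaussian kernel $K$ with fixed bandwidth, YK's criterion is

$$Q_N(\theta)=\binom N2^{-1}\sum_{i<j}\rho_{i1}(\theta)\rho_{j1}(\theta)K(Z_{i0},Z_{j0}).$$

Let $\hat\theta$ minimize $Q_N$ over a compact set $\Theta$. To isolate the identification problem, we take $\eta_0$ as known.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, the model is regular, and all roots are interior to $\Theta$. Suppose $Z_0$ has infinite support, and $U=Z_1-\mathbb E[Z_1\mid\mathcal I_0]$ is independent of $Z_0$ with nonsingular covariance. Then there are $\pi_0,\dots,\pi_d>0$, summing to one, such that for every small $\epsilon>0$,*

$$\Pr(\|\hat\theta-\theta^k\|<\epsilon)\to\pi_k .$$

**Proof of Proposition 2:** See Appendix A.7.

The estimator thus selects roots with negative elasticities with nonvanishing probability, even when $\Theta_I=\{\theta_0\}$. YK's debiased estimator is defined within a small ball around the minimizer of $Q_N$, so debiasing does not undo the selection.

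### 5.3 Estimating the identified set

All roots can be estimated with one eigendecomposition. Let $Z_t^*=(X_t^\top,Y_t)^\top$, and let $\iota$ be the last coordinate vector. Let $\hat\sigma^2_\varepsilon$ be the mean squared first-stage residual at $t=0$, cross-fitted over a fixed number of equal folds. Define

$$\hat A=\widehat{\operatorname{Cov}}(Z_1^*,Z_0^*)\big\{\widehat{\operatorname{Var}}(Z_0^*)-\hat\sigma_\varepsilon^2\iota\iota^\top\big\}^{-1}.$$

The sample roots solve (3.3) with $\hat A$ and the sample mean of $Z_0^*$.

**Proposition 3.** *Suppose Assumptions 1 and 2 hold and the model is regular. Let $\varepsilon_0,\varepsilon_1$ have mean zero, and let $\varepsilon_0$, $\varepsilon_1$ and $(X_t,M_t)_{t=0,1}$ be mutually independent. Let $Z_t$ and $\varepsilon_t$ have finite fourth moments.*

*(i) If $\|\hat\eta-\eta_0\|_2=o_P(1)$ in each fold, there are $d+1$ sample roots with probability approaching one, and they are consistent. Under the conditions of Theorem 2, the set of positive sample roots is consistent for $\Theta_I$.*

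*(ii) If $\|\hat\eta-\eta_0\|_2=o_P(N^{-1/4})$, the sample roots are jointly asymptotically normal at rate $\sqrt N$. Retain those whose elasticities all exceed $N^{-1/4}$ and which satisfy the sample version of (4.5) to within $N^{-1/4}$. The retained set is consistent for $\Theta_I$, whether or not $C$ is diagonal.*

**Proof of Proposition 3:** See Appendix A.8.

## 6 Illustrations

### 6.1 An exact twin

In Example 2, let labor and capital have $(a_L,a_K)=(2,20)$, so that their own persistences are $2/3$ and $20/21$. Table 2 gives the three roots for one choice of $\theta_0$.

**Table 2: Roots in an exactly log-linear economy**

| | $\gamma$ | Capital | Labor |
|---|---|---|---|
| Excluded by sign | 80/81 | −2 | 0.2 |
| Twin | 5/6 | 0.5 | 0.325 |
| Truth | 20/27 | 0.25 | 0.65 |

The twin doubles the capital elasticity and halves the labor elasticity. It is itself an economy of the form in Example 2, with the same $a_j$ and $e_t$, and with $p_j$ shifted to offset the change in optimal shares. No panel of inputs and output, of any length, distinguishes the two.

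Now let $a_L\to0$, so that $r_L\to\infty$. The equation $\varphi(g)=1$ forces the twin's $g=h(\gamma)$ to exceed $(1-\beta_{0L})r_L$. By (4.3) and (4.2), its capital elasticity tends to zero and its labor elasticity tends to one. These are the elasticities of the spurious solution studied by Kim, Luo and Su (2019). Adjustment costs on labor move that easily recognized point into the plausible range.

### 6.2 The Chilean roots

The three features listed in Section 2 are those of Theorem 2(i). Suppose further that capital has the highest own persistence and unskilled labor the lowest. The theorem then predicts the signs

$$(-,-,-),\qquad(+,-,-),\qquad(+,+,-),\qquad(+,+,+)$$

for the rows of Table 1. Nine of the twelve entries agree. The exceptions are 0.00005, 0.056 and 0.284.

This comparison is descriptive. We have no standard errors for the roots, and Chilean input prices may be persistent. Within the separable model, however, the production function is Solution 1. Its elasticities sum to 1.55, which requires market power. YK's kernel estimates have persistence between 0.991 and 1.003 and no elasticity above 0.16. They lie closest to Solution 4, which the model interprets as the slowest mode of input adjustment.

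## 7 Conclusion

With log-linear input adjustment and unpredictable cost shocks, the extra roots of the proxy-variable equations solve the full CMR. Richer functions of past information cannot remove them, but the plant's optimality conditions remove all or all but one, outside a knife-edge case. This suggests computing every root and examining their configuration. Under separable costs, a single positive root is the technology. If there are two, both should be reported.

## A Proofs of the main results

The proofs use two lemmas, which are established in Appendix A.9.

**Lemma A.1.** *Under Assumptions 1 and 2, $(\beta,\gamma)$ belongs to a root if and only if $\gamma\in(0,1)$ and $g=h(\gamma)$ satisfies*

$$\beta^\top(R-gI)=\beta_0^\top(R-g_0I),\qquad g-\beta^\top q=g_0-\beta_0^\top q. \tag{A.1}$$

*If $(\tilde\beta,\tilde g)$ solves (A.1), then $(\beta,g)$ does so if and only if $b=\beta-\tilde\beta$ satisfies*

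$$b^\top(R-q\tilde\beta^\top)=g\,b^\top,\qquad b^\top q=g-\tilde g. \tag{A.2}$$

**Lemma A.2.** *Let $0=r_0<r_1<\dots<r_n$, and let $w_i>0$ satisfy $\sum_{i=1}^nw_i/r_i<1$. The equation $\sum_{i=1}^nw_i/(r_i-g)=1$ has exactly one solution in each $(r_{i-1},r_i)$ and none in $(r_n,\infty)$.*

### A.1 Proof of Lemma 1

**Step 1.** We solve for the conditional mean. Subtracting unconditional expectations in Assumption 2(b) and (c), we may take all variables to be centered and $\alpha_0$ and $\kappa$ to be zero.

Fix $t$ and let $x_s=\mathbb E[X_{t+s}\mid\mathcal I_{t-1}]$ for $s\ge-1$. Condition (3.1), dated $t+s$, on $\mathcal I_{t-1}$, and substitute $\eta=\beta_0^\top X+\omega$. For $s\geq0$,

$$C\{(1+\delta)x_s-x_{s-1}-\delta x_{s+1}\}+Hx_s=\beta_0\gamma_0^{s+1}\omega_{t-1}.$$

Multiply by $\lambda_kv_k^\top$ and use $1+\delta+g_k=\lambda_k^{-1}+\delta\lambda_k$. With $f_s=v_k^\top C(x_s-\lambda_kx_{s-1})$, we obtain

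$$f_s-\delta\lambda_kf_{s+1}=\lambda_k(v_k^\top\beta_0)\gamma_0^{s+1}\omega_{t-1}.$$

The $f_s$ are bounded in $L^2$ and $\delta\lambda_k<1$. Iterating forward gives

$$\mathbb E[v_k^\top CX_t\mid\mathcal I_{t-1}]=\lambda_kv_k^\top CX_{t-1}+\frac{\lambda_k\gamma_0\,v_k^\top\beta_0}{1-\delta\lambda_k\gamma_0}\,\omega_{t-1}.$$

The vector $(v_1^\top CX_t,\dots,v_d^\top CX_t,\omega_t)$ is an invertible linear function of $Z_t$. In these coordinates the conditional mean is linear and triangular, with diagonal $\lambda_1,\dots,\lambda_d,\gamma_0$. A linear conditional mean equals the linear projection, so its matrix in the original coordinates is $A$.

**Step 2.** We derive (4.1). Let $P=(I_d,0)$. By Step 1, (3.1) and nonsingularity of $\operatorname{Var}(Z_{t-1})$,

$$CP\{(1+\delta)A-I-\delta A^2\}+(D,-\beta_0)A=0.$$

Multiplying on the right by $A^{-1}$ gives $Ph(A)=(R,-q)$. Assumption 2(b) gives $c(\beta_0)^\top h(A)=g_0c(\beta_0)^\top$. The last row of (4.1) follows from $\iota^\top=c(\beta_0)^\top+\beta_0^\top P$. ∎

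### A.2 Proof of Theorem 1

**Proof of (i).** At a root, (3.3) gives $\rho_t(\theta)=c(\beta)^\top\{Z_t-\mu-A(Z_{t-1}-\mu)\}$. This has conditional mean zero by Lemma 1. Conversely, a solution of (1.1) is a root by iterated expectations.

**Proof of (ii).** Lemma A.1 gives $\gamma\in(0,1)$. Multiply the first equation of (A.1) on the right by $\nu$, use $R\nu=q$, and add the second equation. The result is (4.2).

**Proof of (iii).** Apply (A.2) with $(\tilde\beta,\tilde g)=(\beta_0,g_0)$, and note that $R-q\beta_0^\top=C^{-1}H$. Writing $b=Cv$, the roots correspond to the solutions of

$$Hv=gCv,\qquad v^\top\beta_0=g-g_0.$$

The solution $v=0$ gives $\theta_0$. In a regular model, any other solution has $g=g_k$ and $v$ proportional to $v_k$. The second equation fixes the multiple.

Since $q=\sum_k(v_k^\top\beta_0)v_k$, the Vandermonde formula shows that regularity is equivalent to

$$\det(H-g_0C)\,\det\big(q,\ C^{-1}Hq,\ \dots,\ (C^{-1}H)^{d-1}q\big)\neq0 .$$

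The left side is rational in $(C,D,\beta_0,g_0)$. It is nonzero under the conditions of Theorem 2, so it vanishes only on a null set. ∎

### A.3 Proof of Theorem 2

**Step 1.** We establish interlacing. Here the blocks are single inputs, $r_1<\dots<r_d$, and $\varphi(0)=\nu^\top\beta_0<1$. For $g\notin\{r_j\}$, the matrix determinant lemma gives

$$\det(H-gC)=\det(D-gC)\{1-\varphi(g)\}.$$

By Lemma A.2, there is an eigenvalue $g_k$ in each $(r_{k-1},r_k)$, where $r_0=0$. These are all $d$ eigenvalues. Applying $h^{-1}$ gives the stated order.

If $v_k^\top\beta_0=0$, then $(D-g_kC)v_k=0$, which is impossible because $g_k\notin\{r_j\}$. Since $\gamma_0\notin\{\lambda_k\}$, the model is regular.

**Step 2.** We read off the signs. The first equation of (A.1) becomes $\beta_j(r_j-g)=\beta_{0j}(r_j-g_0)$, which is (4.3). A root is therefore positive if and only if no $r_j$ separates its $g$ from $g_0$.

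If $g_0>r_d$, then $r_d$ separates $g_0$ from every $g_k$ with $k\ge1$. Moreover, every $r_j$ separates $g_0$ from $g_1$, so all entries of $\beta^1$ are negative. This proves (i).

If $g_0<r_d$, then $g_0$ shares an interval $(r_{k-1},r_k)$ with exactly one other eigenvalue. All of $g_0,\dots,g_d$ lie below $r_d$, so the last elasticity is always positive. This proves (ii). ∎

### A.4 Proofs of Theorem 3 and Corollary 1

**Step 1.** We show that the stated condition is necessary. Let $\theta\in\Theta_I$, with matrices $\tilde C$ and $\tilde D$. Then $\theta$ is a positive root. Put $T=\operatorname{diag}(\beta_j/\beta_{0j})$.

The matrix $A$ depends only on the law of $\{Z_t\}$. Applying (4.1) to both structures gives $\tilde C^{-1}\tilde D=R$ and $\tilde C^{-1}\beta=q$. Hence $\tilde D^{-1}\beta=R^{-1}q=\nu$. Because $\tilde D$ is diagonal, it follows that

$$\tilde D=TD,\qquad \tilde C=\tilde DR^{-1}=TC.$$

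Symmetry of $\tilde C$ means that $T_{ii}=T_{jj}$ whenever $C_{ij}\neq0$. Thus $T$ is constant on blocks.

**Step 2.** We show sufficiency. Let $\theta$ be a positive root with $T$ constant on blocks. Theorem 1 gives Assumption 2(b) and $\gamma\in(0,1)$. Multiplying (3.1) by $T$ gives Assumption 2(c) with $(TC,TD,T\kappa)$.

The matrix $TC$ is symmetric positive definite, since it rescales each block of $C$ by a positive number. By (4.2), $\beta^\top(TD)^{-1}\beta=\nu^\top\beta<1$. So $TD-\beta\beta^\top$ is positive definite, and $\theta\in\Theta_I$.

**Step 3.** We count the solutions. Write $\beta_B=\tau_B\beta_{0,B}$ with $\tau_B>0$. Since $R$ is block diagonal, (A.1) becomes

$$(\tau_B-1)\beta_{0,B}^\top R_B=(\tau_Bg-g_0)\beta_{0,B}^\top\ \text{ for all }B,\qquad \sum_B(\tau_B-1)w_B=g-g_0. \tag{A.3}$$

Transposing and multiplying by $D_B^{-1}$ shows that $\beta_{0,B}^\top R_B=r\beta_{0,B}^\top$ if and only if $B$ is balanced with $r_B=r$.

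Suppose first that $g=g_0$. The first equation of (A.3) leaves $\tau_B$ free on balanced blocks with $r_B=g_0$ and forces $\tau_B=1$ on all others. All $w_B$ are positive. The second equation therefore has a solution other than $\tau\equiv1$ if and only if at least two blocks are free. In that case there is a continuum of positive solutions.

Suppose next that $g\neq g_0$. Then $\tau_B=1$ contradicts the first equation. So every block is balanced, and

$$\tau_B(r_B-g)=r_B-g_0.$$

Since $\tau_B>0$ and $g\ne g_0$, the numbers $r_B-g$ and $r_B-g_0$ are nonzero and have the same sign. Thus $g$ and $g_0$ lie in the same component of $(0,\infty)\setminus\{r_B\}$. Substituting $\tau_B-1=(g-g_0)/(r_B-g)$ turns the second equation into $\varphi(g)=1$. Conversely, each $g\neq g_0$ with these two properties gives exactly one positive solution of (A.3).

Finally, $\varphi(0)=\nu^\top\beta_0<1$. Merge terms with equal $r_B$ and apply Lemma A.2. Each bounded component contains exactly one solution of $\varphi=1$, and the unbounded component contains none. A solution with $g\neq g_0$ therefore exists precisely in case (ii), and it is unique. This proves the theorem.

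**Step 4.** If $C$ is diagonal, the block condition is vacuous, so every positive root lies in $\Theta_I$. A parameter satisfying Assumption 2 for any other $\delta$ is still a positive root. This proves the corollary. ∎

### A.5 Proof of Proposition 1

Let $T=\operatorname{diag}(\beta^m_j/\beta_{0j})$ and $\tilde D=TD=\operatorname{diag}(\beta^m_j/\nu_j)$. By (4.2), $\tilde H=\tilde D-\beta^m\beta^{m\top}$ is positive definite. By Theorem 3, $\theta^m\in\Theta_I$ if and only if $S=(TC)^{-1}=R\tilde D^{-1}$ is symmetric.

We have $S\tilde H=R-q\beta^{m\top}$. For $k\neq m$, let $b_k=\beta^k-\beta^m$. By (A.2), $b_k\neq0$ and $b_k^\top S\tilde H=g_kb_k^\top$. The $g_k$ are distinct, so the $b_k$ form a basis of $\mathbb R^d$. Moreover,

$$b_k^\top Sb_l-b_l^\top Sb_k=(g_k-g_l)\,b_k^\top\tilde H^{-1}b_l .$$

Hence $S$ is symmetric if and only if $b_k^\top\tilde H^{-1}b_l=0$ for all $k\ne l$. The Sherman–Morrison formula gives

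$$\tilde H^{-1}=\operatorname{diag}(\nu_j^2/s_j^m)+\nu\nu^\top/s^m_0.$$

Thus $b_k^\top\tilde H^{-1}b_l$ equals the left side of (4.5). ∎

### A.6 Proof of Theorem 4

**Step 1.** We construct the solution. Identify a bounded stationary plan with $X_0\in L^\infty(\mathcal I_0;\mathbb R^d)$. On this space define $\mathsf BX_0=X_{-1}$ and $\mathsf JX_0=\mathbb E[X_1\mid\mathcal I_0]$. Both are linear operators of norm at most one, and $\mathsf J\mathsf B=I$.

Let $\Psi(X_0,\sigma)$ be the left side of (5.1) minus the right side, at $t=0$. It is built from bounded linear operators and pointwise compositions with $C^2$ functions. It is therefore $C^2$ in the $L^\infty$ norm, and $\Psi(\bar x,0)=0$.

The gradient of $\mathcal C$ vanishes on the diagonal, where $\mathcal C$ is minimized. Differentiating along the diagonal shows that its Hessian at $(\bar x,\bar x)$ has diagonal blocks $C$ and off-diagonal blocks $-C$. The derivative of $\Psi$ in $X_0$ at $(\bar x,0)$ is thus

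$$\mathsf L=C\{(1+\delta)I-\mathsf B-\delta\mathsf J\}+H.$$

It factors as

$$v_k^\top\mathsf Lx=\lambda_k^{-1}(I-\delta\lambda_k\mathsf J)(I-\lambda_k\mathsf B)\,v_k^\top Cx .$$

Both factors are invertible by Neumann series. The implicit function theorem gives a locally unique solution that is $C^2$ in $\sigma$. Hence, in $L^\infty$,

$$Z_t=(\bar x^\top,\bar\eta)^\top+\sigma\dot Z_t+O(\sigma^2), \tag{A.4}$$

where a dot denotes the derivative at $\sigma=0$.

**Step 2.** We identify $\dot Z$. Let $F=\operatorname{diag}(\partial_{12}\mathcal W_j(\bar x_j,0))$. Differentiating $\Psi=0$ gives $\mathsf L\dot X_0=\beta_0\dot\omega_0-F\dot e_0$. So $\dot Z$ satisfies Assumption 2 with zero constants. Inverting the first factor of $\mathsf L$ yields

$$v_k^\top C\dot X_t=\lambda_kv_k^\top C\dot X_{t-1}+\frac{\lambda_kv_k^\top\beta_0}{1-\delta\lambda_k\gamma_0}\dot\omega_t-\lambda_kv_k^\top F\dot e_t .$$

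The innovation in $\dot Z_t$ is therefore an invertible linear function of $u_t$. Thus $\dot Z$ also satisfies Assumption 1. Let $A$ be its projection matrix.

**Step 3.** By (A.4), the projection matrix of $Z$ is $A+O(\sigma)$. The eigenvalues of $A$ are real and simple, and its left eigenvectors have nonzero last entries. These properties survive small real perturbations, and the eigenvalues and normalized eigenvectors vary smoothly. Strict signs and orderings are preserved, and $\theta_0$ remains an exact root. This proves (i).

By (3.3) and (A.4), the residual at the $k$th root equals

$$\sigma\,c(\beta^k)^\top(\dot Z_t-A\dot Z_{t-1})+O(\sigma^2)$$

in $L^\infty$. The leading term has conditional mean zero, and its variance is a positive multiple of $\sigma^2$. This proves (ii). ∎

### A.7 Proof of Proposition 2

**Step 1.** We rewrite the criterion. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and put $K_z=K(z,\cdot)$, so that $\|K_z\|=1$. Let $m(\theta)=\mathbb E[\rho_1(\theta)K_{Z_0}]$, let $m_N$ be its sample analogue, and let $G_N=\sqrt N(m_N-m)$. Then

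$$(N-1)Q_N(\theta)=\big\|\sqrt N\,m(\theta)+G_N(\theta)\big\|^2-\frac1N\sum_i\rho_{i1}(\theta)^2 .$$

The process $G_N$ is a combination, with coefficients polynomial in $\theta$, of finitely many normalized sums of centered, square-integrable i.i.d. variables. Its supremum and Lipschitz constant on $\Theta$ are therefore $O_P(1)$. The final average converges uniformly to $\mathbb E[\rho_1(\theta)^2]$.

**Step 2.** We describe $m$. The function $\mathbb E[\rho_1(\theta)\mid Z_0]$ is affine in $Z_0-\mu$, with coefficients

$$a(\theta)=\big((1-\gamma)c(\beta)^\top\mu-\alpha,\ \ c(\beta)^\top(A-\gamma I)\big).$$

So $m(\theta)=\Lambda a(\theta)$ for a linear map $\Lambda:\mathbb R^{d+2}\to\mathcal H$. This map is injective, because $K$ is integrally strictly positive definite and $\operatorname{Var}(Z_0)$ is nonsingular. Let $\Pi$ be the projection onto the orthogonal complement of its range.

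The Jacobian of $a$ is nonsingular at each root. Indeed, a null direction satisfies $\dot c^\top(A-\gamma I)=\dot\gamma c^\top$. Since $\gamma$ is simple, its right eigenvector is not orthogonal to $c$, and multiplying by that vector gives $\dot\gamma=0$. Then $\dot c$ is a multiple of $c$ with last entry zero. Hence $\dot c=0$, and so $\dot\alpha=0$.

By compactness, $\|m(\theta)\|$ is bounded below on $\Theta$ by a positive multiple of the distance from $\theta$ to the roots.

**Step 3.** We compute the local minima. By Steps 1 and 2, $(N-1)Q_N$ diverges uniformly outside the $\epsilon$-balls around the roots. Its minimizer over the $k$th closed ball is within $O_P(N^{-1/2})$ of $\theta^k$.

Put $\Omega_{kl}=c(\beta^k)^\top\operatorname{Var}(U)c(\beta^l)$, so that $\Omega$ is positive definite. The minimum over the $k$th ball equals

$$\|\Pi G_N(\theta^k)\|^2-\Omega_{kk}+o_P(1).$$

The lower bound follows by applying $\Pi$. For the upper bound, the inverse function theorem supplies, with probability approaching one, a point $\theta=\theta^k+O_P(N^{-1/2})$ with $\sqrt N\,m(\theta)=-(I-\Pi)G_N(\theta^k)$.

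**Step 4.** We compare the minima. Since $\rho_1(\theta^k)=c(\beta^k)^\top U$ and $U$ is independent of $Z_0$, the Hilbert-space central limit theorem shows that they converge jointly to

$$\sum_{n\ge1}\varrho_n\zeta_{nk}^2-\Omega_{kk},\qquad k=0,\dots,d.$$

Here the $\zeta_n$ are i.i.d. $\mathcal N(0,\Omega)$, and $\varrho_1\ge\varrho_2\ge\dots$ are the summable eigenvalues of $\mathbb E[\Pi K_{Z_0}\otimes\Pi K_{Z_0}]$.

The functions $K_z$ are linearly independent for distinct $z$, and the support of $Z_0$ is infinite. They cannot all lie in the range of $\Lambda$, so $\varrho_1>0$. Conditionally on $\zeta_2,\zeta_3,\dots$, the limit vector then has a density that is positive on a translate of the positive orthant. Ties have probability zero, and each coordinate is the smallest with some probability $\pi_k>0$. The continuous mapping theorem completes the proof. ∎

### A.8 Proof of Proposition 3

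The conditions on $\varepsilon_t$ give

$$\operatorname{Cov}(Z_1^*,Z_0^*)=\operatorname{Cov}(Z_1,Z_0),\qquad \operatorname{Var}(Z_0^*)=\operatorname{Var}(Z_0)+\operatorname{Var}(\varepsilon_0)\iota\iota^\top.$$

Let $\epsilon_N$ be the largest first-stage $L^2$ error across folds. Expand the squared residual and condition on the training sample. The cross term has mean zero, so the Chebyshev and Markov inequalities give

$$\hat\sigma_\varepsilon^2=\frac1N\sum_i\varepsilon_{i0}^2+O_P(N^{-1/2}\epsilon_N+\epsilon_N^2).$$

Hence $\hat A$ is consistent in case (i). In case (ii) it is asymptotically linear, jointly with the sample mean. As in Step 3 of Appendix A.6, the $d+1$ roots are smooth functions of $(A,\mu)$ near the truth. The continuous mapping theorem and the delta method give their limits.

Under the conditions of Theorem 2, no elasticity is zero, so all signs are estimated correctly with probability approaching one. Corollary 1 completes the proof of (i).

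In case (ii), the elasticities are estimated with error $O_P(N^{-1/2})$. So are the left sides of (4.5) at positive roots. With probability approaching one, the thresholds therefore retain exactly the roots described in Proposition 1. ∎

### A.9 Proofs of Lemmas A.1 and A.2

**Proof of Lemma A.1.** By (3.3) and Lemma 1, every root has $\gamma\in(0,1)$. For such $\gamma$,

$$h(A)-h(\gamma)I=(A-\gamma I)(\delta I-\gamma^{-1}A^{-1}).$$

The second factor has negative eigenvalues and is invertible. Thus $c(\beta)^\top A=\gamma c(\beta)^\top$ if and only if $c(\beta)^\top h(A)=g\,c(\beta)^\top$. By (4.1), the latter equation is (A.1).

Subtracting the equations for $(\tilde\beta,\tilde g)$ gives $b^\top q=g-\tilde g$ and $b^\top(R-gI)=(g-\tilde g)\tilde\beta^\top$. This pair is equivalent to (A.2). ∎

**Proof of Lemma A.2.** The left side is continuous and strictly increasing between its poles. It is below one at $g=0$. It tends to $+\infty$ as $g$ approaches a pole from the left and to $-\infty$ from the right. It is negative for $g>r_n$. ∎
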